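# Width and weight noise turn input derivatives into linear representations of task constituents

Claude

*Autonomous unpublished manuscript*

## Abstract

Why would a network that solves compositional tasks store their constituents in a form that a linear probe can read? Redhardt, Akram and Schug observed that it does, even under nonlinear task encodings, but proved only that some decoder exists. We give a mechanism that applies to fully connected networks of every fixed depth. Take a tanh network with Gaussian initialization, train it with any algorithm that moves the weights a bounded distance per neuron, and add a little Gaussian noise. Suppose that the neurons' input derivatives have bounded fourth moments and that the width exceeds a polynomial in these bounds, the task dimensions and the inverse noise level. We prove that whatever can be read linearly from the input derivatives of a layer can then be read linearly from its activations. For random hyperteachers with one hidden layer, symmetric biases, large modules and a readout of high stable rank, it follows that a network which matches the teacher's input Jacobian represents the task constituents linearly, under every encoding. For ReLU networks with norm-bounded neurons and small independent weight noise, we give the probe explicitly. Without noise, there are arbitrarily wide and accurate ReLU networks on which every linear probe fails.

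## 1 Introduction

Linear probes recover a remarkable range of latent variables from neural networks [2, 3]. This is easy to understand when the network's outputs or logits are linear in those variables, because the readout is then already a probe. Why it happens more generally is an open problem [4].

Redhardt, Akram and Schug [1] found a clean instance of the harder case. They train multilayer perceptrons on tasks that combine $K$ out of $M$ modules. The network receives a possibly nonlinear encoding of the task constituents, and its labels are nonlinear in the constituents too. Nevertheless, the constituents are linearly decodable from the hidden activations of the networks that generalize to new tasks. The authors suggest that compositional generalization depends on such representations. Their Theorem 4.1 provides a decoder, but it need not be linear, and it identifies the task from the network's behavior on *many* inputs. The probe sees the activations on *one* input.

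> **When does solving a task force a deep network to represent its constituents linearly?**

We show that one forward pass of a wide, slightly noisy network carries linear information about the network's behavior at neighboring inputs. Our **main contributions** are the following.

- For tanh networks of any fixed depth, we prove that a linear readout of a layer's input derivatives can be replaced by a linear readout of its activations. This assumes polynomial width, bounded movement per neuron, a little weight noise and a fourth-moment bound. It assumes nothing about the loss or about convergence, and it allows feature learning in every layer.
- For random shallow hyperteachers, we deduce a bound on the error of a linear probe for the constituents. It consists of the network's Jacobian error and a term that vanishes for large teachers. It holds for every encoding, including encodings by examples.
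- For norm-bounded ReLU networks with small independent noise, we construct a probe that is valid at every bounded input. We also show that the noise cannot be removed.

## 2 Tasks, networks and probes

### 2.1 Hyperteachers and task encodings

A task is specified by its constituents $z\in\mathbb R^M$, scaled so that $|z|\le1$. A hyperteacher [1, 5] labels a data point $x\in\mathbb R^I$ by

$$
f(x,z)=\Omega\,\mathrm{ReLU}\Big(\sum_{m=1}^M z_m(\Theta_mx+\beta_m)\Big),\qquad \Theta_m\in\mathbb R^{H\times I},\quad \Omega\in\mathbb R^{O\times H}.
$$

We normalize $\|\Omega\|_F=1$ and write $\kappa=1/\|\Omega\|_{\rm op}^2$ for the stable rank of $\Omega$.

**Definition 2.1 (Random hyperteacher).** A hyperteacher is *random* if $H\le I$, the entries of the $\Theta_m$ are standard Gaussian, the entries of the $\beta_m$ have symmetric distributions, and all these entries are independent. Zero biases are allowed.

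The network receives $\xi=(x,\varphi(z,r))$, where $\varphi$ is a task encoding and $r$ is a random seed. The encoding is arbitrary and may depend on the teacher.

We fix an evaluation distribution $\mathcal D$ of $(x,z,r)$ under which $x$ is uniform on $[-1,1]^I$ and independent of $(z,r)$. Its tasks may be held-out tasks, training tasks or a mixture, chosen independently of the teacher and of the network's randomness. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal D)$. The derivative $\nabla_x$ holds the encoding fixed.

### 2.2 Networks and linear probes

The network has $L$ hidden layers of width $n$:

$$
p^1=W^1\xi+b^1,\qquad p^\ell=\frac{W^\ell h^{\ell-1}}{\sqrt n}+b^\ell,\qquad h^\ell=\sigma(p^\ell),\qquad g=\frac1n\sum_{k=1}^na_kh^L_k .
$$

Here $a_k\in\mathbb R^O$, and $\theta$ collects all the $W^\ell$ and $b^\ell$. This is the scaling in which wide networks learn features [6].

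A *linear probe* is a function $\frac1n\sum_kc_kh_k^L$ with vector coefficients $c_k$. Its *size* is $\frac1n\sum_k|c_k|^2$. Bounds on width and size are essential to the question, since enough random features with large enough coefficients can approximate almost anything.

### 2.3 Generalization in value and in slope

We measure generalization by the *slope error*

$$
\varepsilon=\frac1I\,\mathbb E\,\|\nabla_xg-\nabla_xf\|^2 ,
$$

where the expectation is over the network. For a random hyperteacher, $\mathbb E\|\nabla_xf\|^2$ is of order $I\|z\|^2$, which explains the normalization.

The experiments of [1] measure errors in value instead. A small value error implies a small slope error unless the network's slope oscillates on fine scales. To state this, partition $[-1,1]$ into intervals of length $\lambda$. Let $x^{(i)}$ be $x$ with coordinate $i$ resampled uniformly within its interval, and put

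$$
\mathrm{osc}_\lambda(g)^2=\sum_{i=1}^I\mathbb E\,\big|\partial_{x_i}g(x,\varphi)-\partial_{x_i}g(x^{(i)},\varphi)\big|^2 .
$$

**Lemma 2.2.** If $g$ is Lipschitz in $x$, then

$$
\|\nabla_xg-\nabla_xf\|\le\frac{\sqrt{12I}}{\lambda}\,\|g-f\|+2\,\mathrm{osc}_\lambda(g)+2\,\mathrm{osc}_\lambda(f).
$$

For a hyperteacher, $\mathrm{osc}_\lambda(f)\to0$ as $\lambda\to0$. All proofs are in Appendix A.

### 2.4 Trained networks

**Definition 2.3 (Regular network).** Let $P\ge\max(2,I,M)$. A random tanh network is *$P$-regular* if there are a standard Gaussian vector $\theta_0$ and a random vector $\theta^*$ with the following properties.

1. **Bounded movement per neuron.** Almost surely, $|\theta^*-\theta_0|^2\le Pn$ and $\frac1n\sum_k|a_k|^2\le P$.
2. **A little noise.** We have $\theta=\sqrt{1-s^2}\,\theta^*+sZ$, where $1/P\le s<1$ and $Z$ is standard Gaussian and independent of $(\theta_0,\theta^*)$.
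3. **No dominant neurons.** In every layer, $\frac1n\sum_k\mathbb E\,|\nabla_xp_k^\ell|^4\le P$, with the expectation over $\theta$ and $\mathcal D$.

One should think of $\theta_0$ as the initialization and of $\theta^*$ as the result of training. The latter may depend on the initialization and the data in any way.

Condition 1 does not confine training to the kernel regime. Any tanh network of depth $L$ and width $n_0$ can be reproduced exactly, when $n_0$ divides $n$. Split every layer into $n_0$ equal groups, overwrite the first layer and the biases, and adjust the sum of each later neuron's weights over each group. With high probability this satisfies condition 1, with $P$ polynomial in $n_0$, the weights and the input and output dimensions.

For noisy gradient descent with weight decay, no final perturbation is needed. Consider

$$
\theta_{t+1}=\sqrt{1-s^2}\,(\theta_t+d_t)+sZ_t ,
$$

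where $d_t$ is any update based on the past and clipped to norm $B\sqrt n$. The chain with the same noise and no updates remains standard Gaussian. Its distance from $\theta_t+d_t$ is at most $B\sqrt n\sum_{j\ge0}(1-s^2)^{j/2}\le2B\sqrt n/s^2$. With a bounded readout, every iterate after the first step therefore satisfies conditions 1 and 2, with $P$ independent of time.

## 3 Wide noisy networks linearly represent what their derivatives encode

### 3.1 Activations can stand in for their input derivatives

Our main result makes no reference to a teacher.

**Theorem 3.1.** For every depth $L$ there is a constant $C_L$ with the following property. Consider a $P$-regular network of width $n\ge P^{C_L}$. Let $v(x,z,r)\in\mathbb R^M$ be a fixed target with $|v|\le1$. Let $A_1,\dots,A_n\in\mathbb R^{M\times I}$ be matrices, which may depend on the network, with $\frac1n\sum_k\|A_k\|_F^2\le P$. Then there is a linear probe $\hat v$ of size at most $P^{C_L}$ such that

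$$
\mathbb E\,\|v-\hat v\|^2\le\mathbb E\,\Big\|v-\frac1n\sum_kA_k\nabla_xh_k^L\Big\|^2+\frac1P .
$$

The probe is the solution of ridge regression under $\mathcal D$. Deleting the upper layers gives the same statement at every hidden layer. The dimension and the complexity of the encoding matter only through $P$.

The proof follows the residual of the ridge probe, which is nearly orthogonal to the last layer's activations. The noise makes this orthogonality survive differentiation in a neuron's weights. It therefore spreads to products of activation derivatives along paths through the network. A second induction assembles the input derivative from these products. It must pass through the dense Gaussian matrices of the initialization, on which the trained weights depend arbitrarily. A bound on Fisher information controls this dependence.

### 3.2 Matching the teacher's slope makes the constituents linearly decodable

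A hyperteacher's output has $O$ coordinates, whereas its Jacobian has $OI$. This is enough to reveal many more constituents.

**Lemma 3.2.** To each hyperteacher one can assign a linear map $\mathcal R:\mathbb R^{O\times I}\to\mathbb R^M$ with $\|\mathcal R\|_{\rm op}^2\le36/I$ such that the error $\delta_f=\|\mathcal R\nabla_xf-z\|^2$ satisfies, for a random hyperteacher,

$$
\mathbb E\,\delta_f\le\frac5\kappa+\frac{32M}{I\kappa}.
$$

**Theorem 3.3 (Linear decodability).** For every depth $L$ there is a constant $C'_L$ with the following property. Fix a hyperteacher and any task encoding. Consider a $P$-regular network of width $n\ge P^{C'_L}$ with slope error $\varepsilon$. Then there is a linear probe $\hat z$ of size at most $P^{C'_L}$ such that

$$
\mathbb E\,\|\hat z-z\|^2\le72\,\varepsilon+2\delta_f+\frac1P .
$$

The experiments of [1] take $I=H=O$. With these proportions and $\kappa$ of order $I$, the mean of $\delta_f$ tends to zero as $I\to\infty$ whenever $M=o(I^2)$. This includes $M\gg O$, where the outputs have too few coordinates to reveal $z$ linearly.

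### 3.3 ReLU networks admit an explicit probe

For ReLU networks we treat a different regime, in which the dense initialization is absent. The incoming weights of each neuron have bounded norm before the noise is added.

Let $\theta=\theta^*+sZ$, where $0<s\le1$, the parameters $\theta^*$ and $a$ are fixed, and $Z$ is standard Gaussian. Write $Z^\ell$ for the part of $Z$ that perturbs $W^\ell$, and $\zeta$ for the part that perturbs $b^1$. For an input coordinate $i\le I$, define

$$
c^1_k=\frac1s\,W^{*1}_{ki}\,\zeta_k,\qquad c^\ell_k=\frac1s\sum_jW^{*\ell}_{kj}Z^\ell_{kj}\,c_j^{\ell-1}. \tag{1}
$$

**Theorem 3.4.** Let $\sigma=\mathrm{ReLU}$ and $B\ge1$. Suppose that the incoming weights and bias of each neuron in $\theta^*$ form a vector of norm at most $B$, and that $\frac1n\sum_k|a_k|^2\le B^2$. Then, at every input with $|\xi|\le B$,

$$
\Big(\mathbb E\,\Big|\frac1n\sum_ka_kc_k^Lh_k^L(\xi)-\partial_{x_i}g(\xi)\Big|^2\Big)^{1/2}\le\Delta:=(4B)^{2L+2}\Big(s+\frac1{s^L\sqrt n}\Big).
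$$

Consequently, for any hyperteacher and any encoding with $|\xi|\le B$, there is a linear probe of expected size at most $36B^2(2B/s)^{2L}$ such that

$$
\mathbb E\,\|\hat z-z\|^2\le108\,(\varepsilon+\Delta^2)+3\delta_f .
$$

With $s=n^{-1/(2L+2)}$, the error $\Delta$ decays polynomially in the width. The coefficients (1) use no data, so the same probe serves training tasks and held-out tasks.

## 4 Generalization and width do not suffice without noise

Consider a *decoy encoding* with $N$ slots. The true constituents occupy a uniformly random slot, and the other slots hold independent tasks from the same distribution. A one-hot pointer marks the true slot, so no information is lost. Let $\Sigma$ be the covariance matrix of $z$.

**Proposition 4.1.** For every hyperteacher and every $\eta>0$ there is a ReLU network on the decoy encoding, with value and slope errors at most $\eta$, such that every affine function $\hat z$ of all its hidden neurons satisfies

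$$
\|\hat z-z\|^2\ge\Big(1-\frac1N\Big)\big(\operatorname{tr}\Sigma-2NO\,\|\Sigma\|_{\rm op}\big).
$$

The network can be taken arbitrarily wide, and it satisfies the norm bounds of Theorem 3.4 with $B$ independent of the width. Its slope error remains at most $2\eta$ under all sufficiently small noise levels $s$, uniformly in the width.

For example, let $z$ be a uniformly random $K$-hot vector divided by $\sqrt K$, with $K\le M/2$. Take $I=H=O=\kappa$, $M\approx I^{3/2}$ and $N\approx I^{1/4}$. Every linear probe then explains at most a fraction of order $I^{-1/4}$ of the variance. For a typical teacher and small $\eta$, adding small noise to a sufficiently wide version raises that fraction to $1-o(1)$, by Theorem 3.4.

Nor can random features alone account for decodability at polynomial width. Take $N=2$, and replace the pointer by $d$ random bits whose parity $\chi_S$ over a secret set $S$ marks the true slot. The distribution of the input does not depend on $S$. Half the variance of $z$ lies in $\chi_S\,(z^{(1)}-z^{(2)})/2$, and these functions are orthogonal for different $S$. By Bessel's inequality, $n$ features chosen independently of a uniformly random $S$ explain on average at most a fraction $\frac12+(n+2)2^{-d}$ of the variance. This is the usual parity argument [7]. In contrast, a ReLU layer computes $\chi_S$ with polynomially many neurons and polynomial weights, so the bounds of Theorem 3.4 remain polynomial in $d$.

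## 5 Related work

The closest work is [1], which supplies the setting and the observation. Theorem 3.3 makes its decoder linear and bases it on a single forward pass, at the price of assumptions on the weights and on the slope error.

Most existing explanations of linear representations use a linear or softmax readout that is tied to the latent variables [2, 3, 8, 9]. Uselis, Dittadi and Oh [10] derive linear, orthogonal structure in vision embeddings from requirements on compositional generalization. Wang, Johnston and Fusi [11] prove that abstract representations appear at global minima when the labels reflect the latent variables. Yang, Saxe and Latham [12] solve the dynamics of this process in linear networks and extend the analysis to infinitely wide two-layer networks. Other work shows that particular training procedures align a learned kernel with the target [13] or recover a nonlinear feature [14]. Theorem 3.1 concerns deep nonlinear networks of finite width and does not specify a training procedure.

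Several of our tools are borrowed. At initialization, the relation between activation kernels and tangent kernels is well understood [15, 16]. Estimating a derivative by correlating with Gaussian noise is Stein's lemma [17], and it underlies perturbation-based learning rules [18]. Perturbing an arbitrary instance is the viewpoint of smoothed analysis [19]. Lemma A.1 is a standard regularization estimate for the Ornstein–Uhlenbeck flow [20]. To our knowledge, the two inductions of Appendix A.1 and the probe (1) are new.

## 6 Discussion

Our results give a route from generalization to linear decodability. A network that has learned how a task responds to its input holds the constituents in its Jacobian. Under our assumptions, width and noise make that Jacobian available in the activations. The form of the encoding plays no role in either step, which fits the similar decodability that [1] found across encodings.

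The same mechanism qualifies the suggestion that generalization *depends* on linear representations. The network of Proposition 4.1 generalizes without one, and acquires one through a perturbation that hardly changes its behavior. This gives a precise form to the concern that a successful probe need not reveal how a network computes [21].

**Limitations.** We do not prove that training finds a generalizing network. We assume a small slope error, and a small value error suffices only together with the oscillation control of Lemma 2.2. The fourth-moment condition is assumed and not derived from training dynamics.

Theorem 3.1 uses the identity $\sigma\sigma'=-\sigma''/2$ for tanh. We do not cover ReLU networks that retain a dense initialization. The constant $C_L$ is not computed, and our bounds say nothing numerical about the widths used in [1]. Those experiments also use truncated Gaussian modules and positive biases, and they fit the probe on training tasks only. Our tanh probe is fitted under the evaluation distribution.

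**Broader impacts.** This work is theoretical. It suggests caution when linear probes are used to audit what a model relies on.

## References

[1] F. Redhardt, Y. Akram, S. Schug. Scaling can lead to compositional generalization. NeurIPS, 2025. arXiv:2507.07207.

[2] K. Park, Y. J. Choe, V. Veitch. The linear representation hypothesis and the geometry of large language models. ICML, 2024.

[3] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam, V. Veitch. On the origins of linear representations in large language models. ICML, 2024.

[4] S. Lee, M. E. Canby, I. Cho, J. Hockenmaier. A survey on the linear representation hypothesis. arXiv:2609.22695, 2026.

[5] S. Schug et al. Discovering modular solutions that generalize compositionally. ICLR, 2024.

[6] G. Yang, E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

[7] A. Daniely, E. Malach. Learning parities with neural networks. NeurIPS, 2020.

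[8] G. Roeder, L. Metz, D. P. Kingma. On linear identifiability of learned representations. ICML, 2021.

[9] J. Zhou, D. Klindt. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

[10] A. Uselis, A. Dittadi, S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. arXiv:2602.24264, 2026.

[11] B. Wang, W. J. Johnston, S. Fusi. A mathematical theory for understanding when abstract representations emerge in neural networks. Preprint, 2025.

[12] W. W. Yang, A. M. Saxe, P. E. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.

[13] S. Takakura, T. Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. ICML, 2024.

[14] E. Nichani, A. Damian, J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.

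[15] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.

[16] A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.

[17] C. Stein. Estimation of the mean of a multivariate normal distribution. Annals of Statistics, 1981.

[18] I. R. Fiete, H. S. Seung. Gradient learning in spiking neural networks by dynamic perturbation of conductances. Physical Review Letters, 2006.

[19] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms. Journal of the ACM, 2004.

[20] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] A. Ravichander, Y. Belinkov, E. Hovy. Probing the probing paradigm: Does probing accuracy entail task relevance? EACL, 2021.

[22] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.

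# Appendix

## A Proofs

Throughout, a dot denotes the derivative in one fixed coordinate $x_i$.

### A.1 Proof of Theorem 3.1

#### A.1.1 Trained weights permit integration by parts

Let $\rho$ be the law of $\theta$, let $\gamma$ be the standard Gaussian law, and put $u=\nabla\log(d\rho/d\gamma)$.

**Lemma A.1.** We have $\mathbb E|u|^2\le4P^5n$.

*Proof.* Let $\rho_t$ be the law of $e^{-t}\theta^*+\sqrt{1-e^{-2t}}\,Z$. Replacing $\theta^*$ by $\theta_0$ gives the law $\gamma$. Conditioning on $(\theta_0,\theta^*)$ and using joint convexity of relative entropy, we get

$$
\mathrm{KL}(\rho_t\,|\,\gamma)\le\frac{\mathbb E|\theta^*-\theta_0|^2}{2(e^{2t}-1)}\le\frac{Pn}{4t}.
$$

Let $\mathcal I(t)=\int|\nabla\log(d\rho_t/d\gamma)|^2\,d\rho_t$. We use two standard facts [20]: $\frac d{dt}\mathrm{KL}(\rho_t\,|\,\gamma)=-\mathcal I(t)$, and $\mathcal I$ is nonincreasing. They give

$$
\frac t2\,\mathcal I(t)\le\mathrm{KL}(\rho_{t/2}\,|\,\gamma)\le\frac{Pn}{2t}.
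$$

Finally, $\rho=\rho_t$ for $t=-\frac12\log(1-s^2)\ge1/(2P^2)$. ∎

Let $w$ be a block of coordinates of $\theta$, and let $u_w$ be the corresponding block of $u$. Since $\nabla\log\rho=u-\theta$, integration by parts gives

$$
\mathbb E[w\cdot V]=\mathbb E[\operatorname{div}_wV]+\mathbb E[u_w\cdot V]. \tag{2}
$$

The vector fields $V(\theta)$ used below are smooth in $w$, and they and their $w$-derivatives grow at most polynomially. The law $\rho$ has Gaussian tails, so (2) applies to them.

#### A.1.2 Conventions and the ridge residual

Suppose that the theorem fails at depth $L$. For each positive integer $\nu$, choose a counterexample to the statement with $C_L=\nu$. All quantities now depend on $\nu$. We have $n\ge P^\nu$, and we set $\Lambda=P^{\nu/4}\le n^{1/4}$.

We use two terms for sequences of random variables.

- A sequence is *tame* if, for each finite $\mu$, its $L^\mu$ norm is at most $P^C$ for some $C$ independent of $\nu$.
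- It is *negligible* if, for each $c$, its $L^2$ norm is at most $P^{-c}$ for all large $\nu$.

Both $1/\Lambda$ and $\Lambda/\sqrt n$ are negligible. By interpolation, a tame and negligible sequence is negligible in every $L^\mu$. Its product with a tame sequence is again tame and negligible.

Define an operator on $L^2(\mathcal D)$ and the ridge residuals by

$$
\mathcal K=\frac1n\sum_kh_k^L\otimes h_k^L,\qquad q_m=(\mathrm{Id}+\Lambda\mathcal K)^{-1}v_m .
$$

The minimum of $\|v-\hat v\|^2+\Lambda^{-1}\,\mathrm{size}(\hat v)$ over linear probes equals

$$
\mathcal E=\sum_m\langle q_m,v_m\rangle=\sum_m\big(\|q_m\|^2+\Lambda\langle q_m,\mathcal Kq_m\rangle\big)\le1. \tag{3}
$$

The minimizer therefore has size at most $\Lambda$ and squared error at most $\mathcal E$.

Choose the pair $(m,i)$ that maximizes $\mathbb E\,\frac1n\sum_k\langle q_m,\partial_{x_i}h_k^L\rangle^2$, and write $q=q_m$. Our aim is to show that this maximum is negligible. Put

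$$
\Gamma=\Big(1+\frac{|W^1_{\cdot i}|}{\sqrt n}\Big)\prod_{\ell=2}^L\Big(1+\frac{\|W^\ell\|_{\rm op}}{\sqrt n}\Big).
$$

This is tame, by condition 1 and the standard moment bounds for norms of Gaussian matrices. Since $|\sigma'|\le1$, at every input we have

$$
\frac{|\dot h^\ell|}{\sqrt n}\le\Gamma,\qquad\Big\|\frac{\partial p^t}{\partial p^\ell}\Big\|_{\rm op}\le\Gamma\quad(t\ge\ell). \tag{4}
$$

Draw neuron indices $k_1,\dots,k_L$ uniformly and independently of each other and of the network. From now on, expectations include these indices. A *prefix above layer $\ell$* is a function

$$
Q=q\prod_{t>\ell}\sigma^{(\alpha_t)}(p^t_{k_t}),
$$

where the integers $\alpha_t\ge1$ do not depend on $\nu$. Constants $C$ may depend on $L$ and on the orders of derivatives. All derivatives of tanh are bounded, so $\|Q\|\le C$.

When working at layer $\ell$, we write $p=p^\ell_{k_\ell}$ and define a block of parameters $w$ and a vector of functions $e$ as follows.

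- For $\ell\ge2$, the block $w$ consists of the bias and the incoming weights of neuron $k_\ell$, and $e=(1,h^{\ell-1}/\sqrt n)$. Then $p=w\cdot e$.
- For $\ell=1$, the block $w$ is the bias alone, and $e=1$.

With $\partial_j=\partial/\partial w_j$, in both cases $\partial_jp=e_j$, $|e|^2\le2$, and $e$ does not depend on $w$. We apply (2) for each choice of indices and then average. Lemma A.1 gives $\mathbb E|u_w|^2\le4P^5$.

#### A.1.3 One neuron has little effect on a prefix

**Lemma A.2.** For a prefix $Q$ above layer $\ell$, the variable $\omega=\big(\sum_j\|\partial_jQ\|^2\big)^{1/2}$ is tame and negligible.

*Proof.* Let $\tau^t$ be column $k_\ell$ of $\partial p^t/\partial p^\ell$. Then $\partial_jp_k^t=\tau_k^te_j$, and $|\tau^t|\le\Gamma$ at every input. Since $\|h_k^L\|\le1$,

$$
\sum_j\|\partial_j\mathcal K\|_{\rm op}^2\le\frac4n\sum_{j,k}\|\partial_jh_k^L\|^2\le\frac{8\Gamma^2}n .
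$$

We have $\partial_jq=-\Lambda(\mathrm{Id}+\Lambda\mathcal K)^{-1}(\partial_j\mathcal K)q$. Hence $\sum_j\|\partial_jq\|^2\le8\Lambda^2\Gamma^2/n$.

Differentiating the factor in layer $t>\ell$ contributes at most $C\|q\,\tau^t_{k_t}\|^2$ to $\omega^2$. This is at most $C\Gamma^2$, and its average over $k_t$ is at most $C\Gamma^2/n$. ∎

#### A.1.4 Orthogonality spreads along paths

**Lemma A.3.** For every layer $\ell$, prefix $Q$ above $\ell$, and integer $\alpha\ge0$, the variable $\langle Q,\sigma^{(\alpha)}(p)\rangle$ is negligible.

*Proof.* For $\ell=L$ and $\alpha=0$, its second moment is $\mathbb E\langle q,\mathcal Kq\rangle\le1/\Lambda$ by (3).

Now let $F=\sigma^{(\alpha)}$ and suppose that $\Psi=\langle Q,F(p)\rangle$ is negligible. Define

$$
Y_j=\langle Q,F'(p)e_j\rangle,\qquad V=\Psi Y .
$$

Both $|\Psi|$ and $|Y|$ are at most $C$. Differentiating gives

$$
\operatorname{div}_wV=|Y|^2+\sum_jY_j\langle\partial_jQ,F(p)\rangle+\Psi\langle Q,F''(p)|e|^2\rangle+\Psi\sum_j\langle\partial_jQ,F'(p)e_j\rangle .
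$$

By Cauchy–Schwarz, the last three terms are bounded in absolute value by $C(\omega+|\Psi|)$.

Next, $w\cdot V=\Psi\langle Q,F'(p)\,w\cdot e\rangle$. For $\ell\ge2$ its absolute value is at most $C|\Psi|$, because $pF'(p)$ is bounded. For $\ell=1$ it is at most $C|w||\Psi|$, and $\mathbb E\,w^2\le CP$. Also $|u_w\cdot V|\le C|u_w||\Psi|$. Identity (2) therefore gives

$$
\mathbb E|Y|^2\le C\,\mathbb E\omega+CP^{5/2}(\mathbb E\Psi^2)^{1/2},
$$

so $|Y|$ is negligible.

The bias coordinate of $Y$ is $\langle Q,\sigma^{(\alpha+1)}(p)\rangle$. This proves the claim for $\alpha+1$ at the same layer. For $\ell\ge2$, the squares of the other coordinates sum to

$$
\frac1n\sum_j\big\langle Q\,\sigma^{(\alpha+1)}(p),\,\sigma(p_j^{\ell-1})\big\rangle^2 .
$$

This proves the claim at layer $\ell-1$, with order $0$, for the prefix $Q\,\sigma^{(\alpha+1)}(p)$. Every case is reached by finitely many steps of these two kinds. ∎

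#### A.1.5 Paths assemble into the input derivative

**Lemma A.4.** For every layer $\ell$, prefix $Q$ above $\ell$, and integer $\alpha\ge1$, the variable $X=\langle Q,\sigma^{(\alpha)}(p)\,\dot p\rangle$ is negligible.

*Proof.* We use induction on $\ell$. By condition 3 and Jensen's inequality, $\mathbb E\|\dot p\|^4\le P$. In particular, $\mathbb EX^4\le CP$.

For $\ell=1$, the derivative $\dot p=W^1_{k_1i}$ is constant in the input, so $X=\dot p\,\langle Q,\sigma^{(\alpha)}(p)\rangle$. The second factor is bounded, and it is negligible by Lemma A.3. Hölder's inequality gives the claim.

Let $\ell\ge2$ and $F=\sigma^{(\alpha)}$. Define

$$
Y_j=\langle Q,F(p)\dot e_j\rangle,\qquad V=XY .
$$

Since $\dot p=w\cdot\dot e$, we have $X=w\cdot Y$ and $w\cdot V=X^2$. Identity (2) becomes

$$
\mathbb EX^2=\mathbb E[Y\cdot\nabla_wX]+\mathbb E[X\operatorname{div}_wY]+\mathbb E[X\,u_w\cdot Y]. \tag{5}
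$$

The function $QF(p)$ is a prefix above layer $\ell-1$, and

$$
|Y|^2=\frac1n\sum_j\big\langle QF(p),\,\sigma'(p_j^{\ell-1})\,\dot p_j^{\ell-1}\big\rangle^2 .
$$

Thus $|Y|$ is negligible by the induction hypothesis. It is tame because $|Y|\le C\Gamma$. We now bound the three terms of (5).

*First term.* We have

$$
\partial_jX=Y_j+\langle Q,F'(p)e_j\dot p\rangle+\langle\partial_jQ,F(p)\dot p\rangle .
$$

Hence $|\nabla_wX|\le|Y|+C(1+\omega)\|\dot p\|$. Its $L^2$ norm is polynomial in $P$, so the first term is negligible.

*Second term.* We have

$$
\operatorname{div}_wY=\langle Q,F'(p)\,e\cdot\dot e\rangle+\sum_j\langle\partial_jQ,F(p)\dot e_j\rangle .
$$

By (4), the sum is bounded in absolute value by $C\omega\Gamma$, which is negligible. The identity $\sigma\sigma'=-\sigma''/2$ gives

$$
\langle Q,F'(p)\,e\cdot\dot e\rangle=-\frac1{2n}\sum_j\big\langle QF'(p),\,\sigma''(p_j^{\ell-1})\,\dot p_j^{\ell-1}\big\rangle .
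$$

This is negligible by Jensen's inequality and the induction hypothesis for the prefix $QF'(p)$. Cauchy–Schwarz now handles the second term.

*Third term.* Its absolute value is at most $(\mathbb EX^4)^{1/4}(\mathbb E|u_w|^2)^{1/2}(\mathbb E|Y|^4)^{1/4}$, which is negligible. ∎

#### A.1.6 Conclusion

Lemma A.4 with $\ell=L$ and $\alpha=1$ shows that $\mathbb E\,\frac1n\sum_k\langle q,\dot h_k^L\rangle^2$ is negligible. We chose the worst of at most $P^2$ pairs $(m,i)$. Therefore

$$
S=\Big(\frac1n\sum_{m,i,k}\langle q_m,\partial_{x_i}h_k^L\rangle^2\Big)^{1/2}
$$

is negligible. Put $\tilde v=\frac1n\sum_kA_k\nabla_xh_k^L$. By (3) and Cauchy–Schwarz,

$$
\mathcal E=\sum_m\langle q_m,\tilde v_m\rangle+\sum_m\langle q_m,v_m-\tilde v_m\rangle\le\sqrt P\,S+\tfrac12\mathcal E+\tfrac12\|v-\tilde v\|^2 .
$$

For large $\nu$ it follows that $\mathbb E\,\mathcal E\le\mathbb E\|v-\tilde v\|^2+1/P$. The ridge probe has size at most $\Lambda\le P^\nu$, so this contradicts the choice of the counterexamples. ∎

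### A.2 Proof of Lemma 3.2

If $M>I\kappa$, take $\mathcal R=0$. Otherwise, begin with the map

$$
(\mathcal R_0J)_m=\frac2I\langle\Omega\Theta_m,J\rangle_F .
$$

Fix $x\ne0$ and $z\ne0$; the case $z=0$ is trivial. Let $G=\Omega^\top\Omega$, so that $\operatorname{tr}G=1$ and $\|G\|_F^2\le1/\kappa$. Let $\Theta_{mh}$ be row $h$ of $\Theta_m$, and put $U_h=\sum_mz_m\Theta_{mh}$. Let $s_h$ be the sign of the teacher's $h$th preactivation, which is almost surely nonzero. With $T_{hh'}=\Theta_{mh'}\cdot U_h/I$,

$$
(\mathcal R_0\nabla_xf)_m-z_m=\sum_hG_{hh}(T_{hh}-z_m)+\sum_hG_{hh}s_hT_{hh}+\sum_{h\ne h'}G_{hh'}T_{hh'}+\sum_{h\ne h'}G_{hh'}s_hT_{hh'} .
$$

The parameters of different teacher neurons are independent. Negating all the parameters of neuron $h$ preserves their law and negates $s_h$, $U_h$ and $\Theta_{mh}$. We bound the second moments of the four sums.

1. The $T_{hh}$ are independent, with mean $z_m$ and variance $(|z|^2+z_m^2)/I\le2/I$. The first sum contributes at most $2/(I\kappa)$.
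2. The $s_hT_{hh}$ are independent and centered by symmetry. The second sum contributes at most $(z_m^2+2/I)/\kappa$.
3. For $h\ne h'$ we have $\mathbb ET_{hh'}^2\le1/I$. Terms belonging to different unordered pairs are orthogonal by symmetry. The third sum contributes at most $2/(I\kappa)$.
4. Write the fourth sum as $I^{-1}\sum_{h'}\Theta_{mh'}\cdot V_{h'}$, where $V_{h'}=\sum_{h\ne h'}G_{hh'}s_hU_h$. Negating neuron $h'$ negates only summand $h'$, so the summands are orthogonal. Also, $V_{h'}$ is independent of $\Theta_{mh'}$. Since $\mathbb E|U_h|^2\le I$ and $|\mathbb E\,s_hU_h|\le1$, we have $\mathbb E|V_{h'}|^2\le(I+H)\sum_hG_{hh'}^2$. As $H\le I$, the fourth sum contributes at most $2/(I\kappa)$.

The square of a sum of four terms is at most four times the sum of their squares. Summing over $m$ and averaging over $\mathcal D$ gives

$$
\mathbb E\|\mathcal R_0\nabla_xf-z\|^2\le\frac4\kappa+\frac{32M}{I\kappa}.
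$$

It remains to control the operator norm. The matrix of $(I/2)\mathcal R_0$ has the form $\mathcal GD$, where $\mathcal G$ is a standard Gaussian matrix with $M$ rows, $\|D\|_F=\sqrt I$ and $\|D\|_{\rm op}=\kappa^{-1/2}$. The Chevet–Gordon bound [22] states that

$$
\mathbb E\|\mathcal GD\|_{\rm op}\le\|D\|_F+\sqrt M\,\|D\|_{\rm op},
$$

and the right side is at most $2\sqrt I$. By Gaussian concentration, the norm exceeds $3\sqrt I$ with probability at most $e^{-I\kappa/2}\le1/\kappa$. Set $\mathcal R=0$ on that event and $\mathcal R=\mathcal R_0$ otherwise. This adds at most $1/\kappa$ to the expected error. ∎

### A.3 Proof of Theorem 3.3

Define $A_ky=\mathcal R(a_ky^\top)$ for $y\in\mathbb R^I$. Then

$$
\|A_k\|_F^2\le36|a_k|^2,\qquad\frac1n\sum_kA_k\nabla_xh_k^L=\mathcal R\nabla_xg .
$$

A $P$-regular network is also $36P$-regular, and $36P\le P^7$. Apply Theorem 3.1 with $v=z$ and with $36P$ in place of $P$, and take $C'_L=7C_L$. The claim follows from

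$$
\mathbb E\|\mathcal R\nabla_xg-z\|^2\le2\cdot\frac{36}I\,\mathbb E\|\nabla_xg-\nabla_xf\|^2+2\delta_f=72\varepsilon+2\delta_f .\qquad∎
$$

### A.4 Proof of Theorem 3.4

Fix $\xi$. In this proof, $\|\cdot\|_\mu$ is the $L^\mu$ norm over the noise. Almost surely no preactivation is zero, so all derivatives exist.

Given the lower layers, each of $p_k^\ell$, $\dot p_k^\ell$ and $c_k^\ell$ is Gaussian. The $L^4$ norm of a centered Gaussian is at most twice its standard deviation. Let $H_0=B$ and $H_\ell=\max_k\|h_k^\ell\|_4$. Cauchy–Schwarz and Minkowski's inequality give $H_\ell\le(B+2)(H_{\ell-1}+1)$. In the same way, each layer multiplies $\max_k\|\dot h_k\|_2$ by at most $2B$ and $\max_k\|c_k\|_4$ by at most $2B/s$. Thus

$$
\|h_k^\ell\|_4\le(4B)^{\ell+1},\qquad\|\dot h_k^\ell\|_2\le(2B)^\ell,\qquad\|c_k^\ell\|_4\le(2B/s)^\ell .
$$

Put $d_k^\ell=c_k^\ell h_k^\ell-\dot h_k^\ell$. These bounds give $\|d_k^\ell\|_2\le(4B)^{2\ell+1}s^{-\ell}$. Let $\Delta_\ell$ be the supremum of $\|y\cdot d^\ell\|_2/\sqrt n$ over deterministic unit vectors $y$, and let $\Delta_0=0$.

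Write $\mathbb E'$ for expectation conditional on the layers below $\ell$, and let $\pi_k=\mathbb E'\,\mathbf 1\{p_k^\ell>0\}$. For $\ell\ge2$, Stein's lemma gives

$$
\mathbb E'[c_k^\ell h_k^\ell]=\pi_k\,\mathbb E'[c_k^\ell p_k^\ell]=\frac{\pi_k}{\sqrt n}\sum_jW_{kj}^{*\ell}\,c_j^{\ell-1}h_j^{\ell-1}.
$$

Subtracting the chain rule for $\dot h_k^\ell$, we obtain

$$
\mathbb E'd_k^\ell=\frac{\pi_k}{\sqrt n}\,W_k^{*\ell}\cdot d^{\ell-1}-\frac s{\sqrt n}\,\mathbb E'\big[\mathbf 1\{p_k^\ell>0\}\,Z_k^\ell\cdot\dot h^{\ell-1}\big].
$$

Hence $\|\mathbb E'd_k^\ell\|_2\le B\Delta_{\ell-1}+s(2B)^{\ell-1}$. For $\ell=1$, Stein's lemma gives $\mathbb E[c_k^1h_k^1]=\pi_kW^{*1}_{ki}$. So $|\mathbb E\,d_k^1|\le s$, and the same bound holds.

The $d_k^\ell$ are conditionally independent across $k$. Separating conditional means from fluctuations gives

$$
\Delta_\ell\le B\Delta_{\ell-1}+s(2B)^{\ell-1}+\frac{(4B)^{2\ell+1}}{s^\ell\sqrt n}.
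$$

It follows that

$$
\Delta_L\le(2B)^Ls+\frac{2(4B)^{2L+1}}{s^L\sqrt n}.
$$

Applying the definition of $\Delta_L$ to each output coordinate yields $\mathbb E\,\big|\frac1n\sum_ka_kd_k^L\big|^2\le B^2\Delta_L^2\le\Delta^2$. This is the first claim.

For the second claim, collect the probes for $i=1,\dots,I$ as the columns of a matrix $\hat J$, and set $\hat z=\mathcal R\hat J$. Then $\mathbb E\|\hat J-\nabla_xg\|^2\le I\Delta^2$. The error bound follows from

$$
\hat z-z=\mathcal R(\hat J-\nabla_xg)+\mathcal R(\nabla_xg-\nabla_xf)+(\mathcal R\nabla_xf-z).
$$

The expected size of the probe is at most $(36/I)\cdot B^2\cdot I\,(2B/s)^{2L}$. ∎

### A.5 Proof of Proposition 4.1

**Construction.** As in [1], write each product in the teacher's preactivations as a difference of squares, and replace the square by its piecewise linear interpolant. As the mesh shrinks, the preactivations converge uniformly, and their $x$-derivatives converge uniformly almost everywhere. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Dominated convergence therefore gives a ReLU network $\hat f(x,z)$ with value and slope errors at most $\eta$.

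Run one copy of $\hat f$ on each slot $z^{(j)}$, and carry the pointer $j^*$ through separate neurons. Let the last hidden layer consist of the $2NO$ neurons

$$
\mathrm{ReLU}\big(\pm\hat f_o(x,z^{(j)})-C\,\mathbf 1\{j^*\ne j\}\big),\qquad C>\sup|\hat f| .
$$

A linear readout returns $\hat f(x,z)$.

**Failure of probes.** Let $\bar z$ be the average of the slots and $y=z-\bar z$. Then $y$ has covariance $(1-1/N)\Sigma$. It has conditional mean zero given $x$ and the slots, and also given $j^*$ alone.

Let $\mathcal V$ be the closed span of the square-integrable functions of $x$ and the slots, together with the functions of $j^*$. It contains the constants, the coordinates of $\bar z$ and every neuron below the last layer. The coordinates of $y$ are orthogonal to it. The last layer adds at most $2NO$ orthonormal directions $\psi$ to $\mathcal V$, and each satisfies

$$
\sum_m\langle y_m,\psi\rangle^2\le\Big(1-\frac1N\Big)\|\Sigma\|_{\rm op}.
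$$

Subtracting these contributions from $\|y\|^2$ proves the lower bound.

**Widening.** Pad all hidden layers to a common width $n_0$ and make $n/n_0$ copies of each neuron. Multiply the weights between hidden layers by $n_0/\sqrt n$ and the readout by $n_0$. In the scaling of Section 2.2, this preserves the function and the span of the activations. The norms of the incoming weights do not depend on $n$.

**Small noise.** Mark the quantities of the noiseless network with a star, and let $k$ be a uniformly random neuron of a layer. Induction over layers gives $\mathbb E|p_k-p_k^*|^2\le Cs^2$, with $C$ independent of $n$. Moreover, almost everywhere,

$$
\dot h_k-\dot h_k^*=\mathbf 1\{p_k>0\}(\dot p_k-\dot p_k^*)+\big(\mathbf 1\{p_k>0\}-\mathbf 1\{p_k^*>0\}\big)\dot p_k^* .
$$

The derivative $\dot p_k^*$ is bounded and vanishes almost everywhere on $\{p_k^*=0\}$. The last term thus has second moment at most $C\,\mathbb P(0<|p_k^*|\le\sqrt s)+Cs$. This tends to zero uniformly in $n$, because each layer has only $n_0$ types of neuron.

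Finally, the root mean square of $\dot p_k-\dot p_k^*$ is at most $Cs$ plus $B$ times that of the previous layer's $\dot h_j-\dot h_j^*$. Induction shows that $\nabla_xg\to\nabla_xg^*$ in mean square as $s\to0$, uniformly in $n$. ∎

### A.6 Proof of Lemma 2.2

Let $\mathcal A_i$ average a function over the interval containing $x_i$, using the weight $\phi(t)=6t(1-t)$ after rescaling that interval to $[0,1]$. This weight has integral one, is at most $3/2$, vanishes at both ends, and satisfies $\int_0^1\phi'^2=12$.

Integration by parts and Cauchy–Schwarz give

$$
\|\mathcal A_i\partial_{x_i}(g-f)\|\le\frac{\sqrt{12}}\lambda\,\|g-f\| .
$$

Jensen's inequality gives

$$
\sum_i\|\partial_{x_i}g-\mathcal A_i\partial_{x_i}g\|^2\le\tfrac32\,\mathrm{osc}_\lambda(g)^2,
$$

and the same holds for $f$. The triangle inequality completes the proof. ∎
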